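\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{A Short Proof that Non-Trivial Beam Splitters and Amplifiers\\
Are Not Universally (Anti-)Degradable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary coupling between a signal mode and an environment mode defines one
quantum channel for each initial state of the environment. A theorem of
Oskouei, Mancini and Winter states that, for a beam splitter of transmissivity
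$0<q<1$ or an amplifier of gain $q>1$, these channels are neither all
degradable nor all anti-degradable.

We give an elementary proof that treats all these values of $q$ at once. The
environment is prepared in a superposition of two narrow wave packets, and the
theorem follows by comparing two trace norms, one at most $5$ and the other at
least $7$. The same pure state of finite energy, which depends on $q$, rules
out both degradability and anti-degradability. This settles a question left
open by those authors.

We also give a short proof of their uncertainty relation for the classical
capacities of sender and helper under photon number constraints, with a better
bound and without their rank assumption.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The quantum capacity of a channel is well understood when the receiver can
simulate the output of the environment, or the other way round. In the first
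(degradable) case it has a single-letter formula, and in the second
(anti-degradable) case it is zero \cite{DS}. In communication with passive
environment assistance \cite{KMWY,KMWY2}, the interaction is a fixed unitary
and a helper chooses the initial state of the environment. One would then like
one of the two properties to hold \emph{universally}, that is, whatever the
helper chooses.

According to Oskouei, Mancini and Winter \cite[Thm.~7]{OMW}, this never happens
for the beam splitters and amplifiers $U^{(q)}$ with $q>0$, $q\neq1$. Their
argument depends on the range of $q$. For $q\leq\frac12$ it invokes the
positive-capacity theorem of Lami, Plenio, Giovannetti and Holevo \cite{LPGH}.
For $\frac1{\sqrt2}\leq q<\frac12+\frac{\sqrt3}{6}$ it is a calculation in the
Fock basis, and the rest of the interval $(\frac12,1)$ is examined numerically.
For $q>1$ it estimates infinite series for relative entropies near rational
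values of $q$.

The proof given here has no case distinctions. It uses only that $U^{(q)}$ is a
linear change of the position variables, and that channels do not increase the
trace norm of Hermitian operators. It also yields more. In
\cite[Sec.~6]{OMW} it was left open whether every environment state might give
a channel having one of the two properties, the choice depending on the state.
We exhibit a state for which both fail.

The geometric idea, to make peaks coincide at one output while they stay apart
at the other, has precedents. Wang and Jiang \cite{WJ} use it to explain
perfect transmission through a beam splitter with ideal, non-normalizable
Gottesman--Kitaev--Preskill states. The closest earlier constructions are for
qudits. Bu and Jaffe \cite[Thm.~3]{BJ} obtain positive quantum capacity for a
discrete beam splitter from an environment with two peaks and two suitably
spaced inputs. Xiong, Kim, Long and Wu \cite[Examples~1 and~3]{XKLW} use this
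configuration with the weights $\frac13,\frac23$, which also appear below, to
obtain positive private capacity by entropy calculations. Testing for the
existence of a channel by the trace norm of a weighted difference of states is
standard \cite{AU}. Our contribution is to realize the discrete configuration
exactly in Bosonic modes, at finite energy, and to give one estimate that
covers all parameters and both directions.

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:quantum}
contains the main theorem with its complete proof. Section~\ref{sec:classical},
which is independent of it, deals with the uncertainty relation
\cite[Thm.~14]{OMW}, and Section~\ref{sec:conclusion} closes with two
questions. Appendix~\ref{app:normal} extends the main theorem from the
canonical unitaries $U^{(q)}$ to all two-mode Gaussian unitaries whose
parameter $q$ is different from $0$ and $1$.

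\section{System model and notation}
\label{sec:model}

Let $U:A\ox E\to B\ox F$ be a unitary, where $A$ belongs to the sender, $E$ to
the helper and $B$ to the receiver. A state $\eta$ on $E$ determines the
channels
\begin{equation}
  \cN_\eta(\rho):=\Tr_F U(\rho\ox\eta)U^\dagger,\qquad
  \tN_\eta(\rho):=\Tr_B U(\rho\ox\eta)U^\dagger .
\end{equation}
For pure $\eta$ they are complementary in the usual sense.

We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_\diamond$ for the
diamond norm; of the latter we only need
$\|\Delta(X)\|_1\leq\|\Delta\|_\diamond\|X\|_1$. If $\Gamma$ is a channel and
$X=X_+-X_-$ is a Hermitian trace class operator split into its positive and
negative parts, then
\begin{equation}
  \label{eq:contract}
  \|\Gamma(X)\|_1\leq\Tr\Gamma(X_+)+\Tr\Gamma(X_-)=\|X\|_1 .
\end{equation}

\subsection{Gaussian unitaries}

A Bosonic mode has Hilbert space $L^2(\mathbb R)$, quadratures with
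$[\hat x,\hat p]=i$, and annihilation operator
$\hat a=(\hat x+i\hat p)/\sqrt2$. Let
$\hat{\bs r}=(\hat x_1,\hat p_1,\hat x_2,\hat p_2,\ldots)^\top$. A unitary is
Gaussian if $U^\dagger\hat{\bs r}U=\bs S\hat{\bs r}+\bs\zeta$ with a real
symplectic matrix $\bs S$ and a real vector $\bs\zeta$. These data determine
$U$ up to a phase, which we ignore.

An invertible real $2\times2$ matrix $\bs T$ acts on two-mode wave functions by
the change of variables
\begin{equation}
  \label{eq:UT}
  (U_{\bs T}\Psi)(\bs z):=|\det\bs T|^{-1/2}\,\Psi(\bs T^{-1}\bs z),
  \qquad \bs z\in\mathbb R^2 .
\end{equation}
This is the Gaussian unitary that transforms the two positions by $\bs T$ and
the two momenta by $(\bs T^{-1})^\top$.

The canonical unitaries $U^{(q)}$ of \cite[Sec.~2.2]{OMW} are the beam splitter
and the amplifier (two-mode squeezer). In the Heisenberg picture they send
$(\hat a_1,\hat a_2)$ to
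\begin{align*}
  &\bigl(\sqrt q\,\hat a_1+\sqrt{1-q}\,\hat a_2,\
         -\sqrt{1-q}\,\hat a_1+\sqrt q\,\hat a_2\bigr)
         &&\text{for }0<q<1,\\
  &\bigl(\sqrt q\,\hat a_1+\sqrt{q-1}\,\hat a_2^\dagger,\
         \sqrt{q-1}\,\hat a_1^\dagger+\sqrt q\,\hat a_2\bigr)
         &&\text{for }q>1 .
\end{align*}
Separating positions and momenta shows that $U^{(q)}=U_{\bs T}$ with,
respectively,
\[
  \bs T=\begin{pmatrix}\sqrt q&\sqrt{1-q}\\-\sqrt{1-q}&\sqrt q\end{pmatrix},
  \qquad
  \bs T=\begin{pmatrix}\sqrt q&\sqrt{q-1}\\ \sqrt{q-1}&\sqrt q\end{pmatrix}.
\]
All we shall use about these matrices is that they have the form
\begin{equation}
  \label{eq:T}
  \bs T=\begin{pmatrix}a&b\\c&d\end{pmatrix},
  \qquad abcd\neq0,\qquad ad\neq bc .
\end{equation}

\section{Universal (anti-)degradability}
\label{sec:quantum}

\begin{definition}
The channel $\cN_\eta$ is \emph{degradable} if $\tN_\eta=\Gamma\circ\cN_\eta$
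for some channel $\Gamma$ from $B$ to $F$, and \emph{anti-degradable} if
$\cN_\eta=\Gamma'\circ\tN_\eta$ for some channel $\Gamma'$ from $F$ to $B$.
We call $U$ \emph{universally (anti-)degradable} if $\cN_\eta$ is
(anti-)degradable for every $\eta$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $U=U^{(q)}$ with $q>0$, $q\neq1$, or more generally let $U=U_{\bs T}$ with
$\bs T$ as in Eq.~\eqref{eq:T}. Then there is a pure state $\eta$ of finite
mean photon number such that, for all channels $\Gamma$ and $\Gamma'$,
\begin{equation}
  \label{eq:gap}
  \|\tN_\eta-\Gamma\circ\cN_\eta\|_\diamond\geq\frac29,
  \qquad
  \|\cN_\eta-\Gamma'\circ\tN_\eta\|_\diamond\geq\frac29 .
\end{equation}
In particular, $U$ is neither universally degradable nor universally
anti-degradable.
\end{theorem}

The proof imitates a classical situation. The sender chooses a number $x$, the
environment holds a biased bit $y$, and the two outputs are $ax+by$ and
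$cx+dy$.

\begin{proof}
\emph{The environment state.}
Put $s:=bc/a$ and $t:=ad/c$, and let $\delta>0$ be the least distance between
two different numbers in the set $\{0,b,d,s,t\}$. Choose a smooth unit vector
$f\in L^2(\mathbb R)$ supported so close to $0$ that $\Psi:=U(f\ox f)$ is
supported in the square $(-\delta/2,\delta/2)^2$. This is possible by
Eq.~\eqref{eq:UT}. With $f_x:=f(\,\cdot-x)$, define
\begin{equation}
  \rho_x:=\proj{f_x},\qquad
  \varphi:=\sqrt{\tfrac23}\,f_0+\sqrt{\tfrac13}\,f_1,\qquad
  \eta:=\proj{\varphi}.
\end{equation}
The function $\varphi$ is smooth and compactly supported, so it has finite
energy.

\smallskip
\emph{The outputs.}
Let $\Psi_{u,v}$ be the translate of $\Psi$ by $(u,v)$. Translating one
coordinate is a unitary on that mode alone. Hence the reduced state of
$\Psi_{u,v}$ on $B$ depends only on $u$, and its reduced state on $F$ only on
$v$; call them $\sigma_u$ and $\tau_v$. They are supported on the position
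intervals of length $\delta$ centred at $u$ and at $v$, respectively. By
Eq.~\eqref{eq:UT},
\[
  U(f_x\ox\varphi)
  =\sqrt{\tfrac23}\,\Psi_{ax,\,cx}+\sqrt{\tfrac13}\,\Psi_{ax+b,\,cx+d}.
\]
Since $|b|,|d|\geq\delta$, the two terms have disjoint supports in each of the
two coordinates. Thus $\varphi$ is a unit vector, and the cross terms vanish
under either partial trace:
\begin{equation}
  \label{eq:outputs}
  3\,\cN_\eta(\rho_x)=2\sigma_{ax}+\sigma_{ax+b},\qquad
  3\,\tN_\eta(\rho_x)=2\tau_{cx}+\tau_{cx+d}.
\end{equation}

\smallskip
\emph{The comparison.}
For $X:=6\rho_0-3\rho_{b/a}$, the two multiples of $\sigma_b$ cancel, and
Eq.~\eqref{eq:outputs} gives
\begin{equation}
  \label{eq:X}
  \cN_\eta(X)=4\sigma_0-\sigma_{2b},\qquad
  \tN_\eta(X)=(4\tau_0+2\tau_d-2\tau_s)-\tau_{s+d}.
\end{equation}
The numbers $0,d,s$ are distinct by Eq.~\eqref{eq:T}. So
$\tau_0,\tau_d,\tau_s$ have orthogonal supports, and the operator in
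parentheses has trace norm $8$. By the triangle inequality,
\[
  \|\cN_\eta(X)\|_1\leq5,\qquad \|\tN_\eta(X)\|_1\geq7 .
\]
With Eq.~\eqref{eq:contract} we get
$\|(\tN_\eta-\Gamma\circ\cN_\eta)(X)\|_1\geq2$ for every channel $\Gamma$.
As $\|X\|_1\leq9$, this proves the first inequality in Eq.~\eqref{eq:gap}.
The second follows in the same way from $X':=6\rho_0-3\rho_{d/c}$, because
\[
  \tN_\eta(X')=4\tau_0-\tau_{2d},\qquad
  \cN_\eta(X')=(4\sigma_0+2\sigma_b-2\sigma_t)-\sigma_{t+b},
\]
and the numbers $0,b,t$ are distinct by Eq.~\eqref{eq:T}.
\end{proof}

\begin{remark}
The range of $q$ is the whole range in which $U^{(q)}$ is defined in
\cite[Sec.~2.2]{OMW}, and neither endpoint of the beam splitter family can be
added. At $q=1$ the channel $\tN_\eta$ is constant, so the unitary is
universally degradable. At $q=0$ the channel $\cN_\eta$ is constant, so the
unitary is universally anti-degradable.
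\end{remark}

\begin{remark}
The unequal weights in $\varphi$ are there for the balanced beam splitter. For
$q=\frac12$ we have $s+d=0$, so the last term in Eq.~\eqref{eq:X} cancels part
of $4\tau_0$. With equal weights this cancellation would be complete and the
two norms would agree. Some asymmetry is necessary, since environment states
invariant under phase space inversion give anti-degradable channels at
$q=\frac12$ \cite[Thm.~1]{LPGH}.
\end{remark}

For any two-mode Gaussian unitary, let $q$ be the determinant of the upper left
$2\times2$ block of $\bs S$. This is the parameter used in \cite{CG,OMW}, and
it may be negative. A reduction by one-mode unitaries, carried out in
Appendix~\ref{app:normal}, gives the following.

\begin{corollary}
\label{cor:general}
The conclusions of Theorem~\ref{thm:main} hold for every two-mode Gaussian
unitary with $q\notin\{0,1\}$.
\end{corollary}

\section{Uncertainty relation for classical capacities}
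\label{sec:classical}

Now let $A$, $E$ and $B$ each consist of a finite, non-zero number of modes.
The Holevo quantity of an ensemble $\{p(d\xi),\omega_\xi\}$ with average
$\bar\omega$ is $\chi=\int D(\omega_\xi\|\bar\omega)\,p(d\xi)$, where $D$ is
the relative entropy in nats. We use Holevo's bound \cite{Holevo}: for any
measurement, $\chi$ is at least the mutual information between $\xi$ and the
outcome.

Let $\chi_{H\ox}$ be the supremum of the Holevo quantity at $B$ over ensembles
on $A$ and fixed states on $E$. Let $\chi_{A\ox}$ be the supremum over
ensembles on $E$ and fixed states on $A$. In both cases the average photon
number per mode is at most $P_A$ on $A$ and at most $P_E$ on $E$. The lower
bound on their sum in \cite[Thm.~14]{OMW}, stated there under a rank condition
on $\bs S$, is the rightmost expression below.

\begin{theorem}
\label{thm:uncertainty}
For every Gaussian unitary $U:A\ox E\to B\ox F$ and all $P_A,P_E\geq0$,
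\begin{equation}
  \chi_{H\ox}+\chi_{A\ox}
  \geq\frac12\ln\bigl(1+4\min\{P_A,P_E\}\bigr)
  \geq\frac{\min\{P_A,P_E\}}{2\max\{P_A,P_E\}+1}.
\end{equation}
\end{theorem}

\begin{proof}
The receiver measures one position quadrature $\hat x_B$. No row of $\bs S$
vanishes, so up to a non-zero factor and an additive constant,
$U^\dagger\hat x_BU$ equals
\[
  \sqrt\lambda\;\bs m\cdot\hat{\bs r}_A
  +\sqrt{1-\lambda}\;\bs n\cdot\hat{\bs r}_E
\]
for some $\lambda\in[0,1]$ and real unit vectors $\bs m,\bs n$. Put $E$ in the
vacuum and $A$ in the coherent state with mean vector $\xi\bs m$, where $\xi$
is a centred normal variable of variance $2P_A$. The average total photon
number on $A$ is $\mathbb E\,\xi^2/2=P_A$. The outcome is $\sqrt\lambda\,\xi$
plus independent normal noise of variance $\frac12$, so Holevo's bound gives
$\chi_{H\ox}\geq\frac12\ln(1+4\lambda P_A)$. Exchanging the roles of the inputs
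gives $\chi_{A\ox}\geq\frac12\ln(1+4(1-\lambda)P_E)$. With
$P:=\min\{P_A,P_E\}$, the two claims now follow from
\[
  (1+4\lambda P_A)\bigl(1+4(1-\lambda)P_E\bigr)\geq1+4P,
  \qquad
  \frac12\ln(1+4P)\geq\frac{2P}{1+4P}\geq\frac{P}{1+2P}.
  \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On sufficiently narrow wave packets, a non-trivial beam splitter or amplifier
behaves like a pair of classical additive noise channels. One biased bit of
noise then suffices to prevent either output from simulating the other, by a
margin that does not depend on $q$.

Our environment state has finite energy for each $q$, but we have not bounded
this energy uniformly in $q$. It is natural to ask how large the margin in
Eq.~\eqref{eq:gap} can be at a given energy. One may also ask which pure
environment states do give a degradable or an anti-degradable channel for a
given $q$.

\appendix

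\section{Proof of Corollary \ref{cor:general}}
\label{app:normal}

The reduction is a version of the normal form of Caruso and Giovannetti
\cite{CG}, which we derive for completeness. Write
\[
  \bs S=\begin{pmatrix}\bs M&\bs N\\ \bs O&\bs P\end{pmatrix},\qquad
  \bs J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
  \bs\Sigma=\bs J\oplus\bs J .
\]
Every $2\times2$ matrix $\bs K$ satisfies
$\bs K\bs J\bs K^\top=(\det\bs K)\bs J$. The relations
$\bs S\bs\Sigma\bs S^\top=\bs S^\top\bs\Sigma\bs S=\bs\Sigma$ therefore give
\begin{equation}
  \label{eq:blocks}
  \det\bs M=\det\bs P=q,\qquad \det\bs N=\det\bs O=1-q,\qquad
  \bs M\bs J\bs O^\top+\bs N\bs J\bs P^\top=0 .
\end{equation}
For $q\notin\{0,1\}$, all four blocks are invertible.

Remove $\bs\zeta$ by displacements on $B$ and $F$. One-mode Gaussian unitaries
realize all real $2\times2$ matrices of determinant $1$, and an invertible
block can be made diagonal by multiplying it with such a matrix, on whichever
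side we wish. So we can make $\bs M$ diagonal by a unitary on $B$, then $\bs N$
by a unitary on $E$, and then $\bs O$ by a unitary on $F$. No step changes a
block treated earlier. By Eq.~\eqref{eq:blocks},
$\bs P^\top=-\bs J^{-1}(\bs N^{-1}\bs M)\bs J\bs O^\top$ is now diagonal too.

The resulting unitary transforms the positions by a matrix $\bs T$ and the
momenta by a matrix $\bs T'$. The entries of $\bs T$ are non-zero, because they
are diagonal entries of invertible diagonal blocks. The commutation relations
force $\bs T'\bs T^\top=\bs I$. Hence $\bs T$ satisfies Eq.~\eqref{eq:T}, and
\[
  U_{\bs T}=(V_B\ox V_F)\,U\,(I_A\ox V_E)
\]
for one-mode Gaussian unitaries $V_B,V_F,V_E$.

Let $\eta$ be the state that Theorem~\ref{thm:main} provides for $U_{\bs T}$.
The state $V_E\eta V_E^\dagger$ is pure, and it has finite energy since
Gaussian unitaries keep second moments finite. The two channels it defines for
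$U$ differ from those defined by $\eta$ for $U_{\bs T}$ only by the output
unitaries $V_B$ and $V_F$. These leave the diamond norm unchanged and can be
absorbed into $\Gamma$ and $\Gamma'$, so Eq.~\eqref{eq:gap} carries over.
\qed

\begin{thebibliography}{99}

\bibitem{AU}
P.~M. Alberti and A.~Uhlmann,
``A problem relating to positive linear maps on matrix algebras'',
\emph{Rep. Math. Phys.} \textbf{18}, 163 (1980).

\bibitem{BJ}
K.~Bu and A.~Jaffe,
``Magic resource can enhance the quantum capacity of channels'',
arXiv:2401.12105 (2024).

\bibitem{CG}
F.~Caruso and V.~Giovannetti,
``Degradability of Bosonic Gaussian channels'',
\emph{Phys. Rev. A} \textbf{74}, 062307 (2006); arXiv:quant-ph/0603257.

\bibitem{DS}
I.~Devetak and P.~W. Shor,
``The capacity of a quantum channel for simultaneous transmission of classical
and quantum information'',
\emph{Commun. Math. Phys.} \textbf{256}, 287 (2005).

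\bibitem{Holevo}
A.~S. Holevo,
\emph{Quantum Systems, Channels, Information: A Mathematical Introduction},
De Gruyter (2012).

\bibitem{KMWY}
S.~Karumanchi, S.~Mancini, A.~Winter and D.~Yang,
``Quantum channel capacities with passive environment assistance'',
\emph{IEEE Trans. Inf. Theory} \textbf{62}, 1733 (2016).

\bibitem{KMWY2}
S.~Karumanchi, S.~Mancini, A.~Winter and D.~Yang,
``Classical capacities of quantum channels with environment assistance'',
\emph{Probl. Inf. Transm.} \textbf{52}, 214 (2016).

\bibitem{LPGH}
L.~Lami, M.~B. Plenio, V.~Giovannetti and A.~S. Holevo,
``Bosonic quantum communication across arbitrarily high loss channels'',
\emph{Phys. Rev. Lett.} \textbf{125}, 110504 (2020); arXiv:2003.08895.

\bibitem{OMW}
S.~K. Oskouei, S.~Mancini and A.~Winter,
``Capacities of Gaussian quantum channels with passive environment
assistance'',
\emph{IEEE Trans. Inf. Theory} \textbf{68}, 339 (2022). Our numbering and
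description of the proofs refer to arXiv:2101.00602 (January 2021).

\bibitem{WJ}
Z.~Wang and L.~Jiang,
``Passive environment-assisted quantum communication with GKP states'',
arXiv:2401.16781 (2024).

\bibitem{XKLW}
C.~Xiong, S.~Kim, L.~Long and J.~Wu,
``Private capacity of quantum channels induced by non-stabilizer environmental
states'',
arXiv:2607.11793 (2026).

\end{thebibliography}

\end{document}
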